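# Short proofs of performance bounds for diffusion LMS filters with cooperative correlated signals

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Liu and Guo obtained stability and tracking bounds for the diffusion least mean-square filter on a connected undirected network under a cooperative excitation condition, with regressors that may be correlated and nonstationary. We give short, self-contained proofs. Stability follows from one convexity inequality and one supermartingale. For a common step-size and weakly dependent disturbances, the tracking bound follows by comparison with a time-invariant filter, which also removes its factor $\log(1/\mu)$. The exponential stability and tracking statements must exclude one case, a scalar parameter with exact averaging over the network, where we show that they are false. The moment stability theorem is proved without this exclusion.

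**Keywords** diffusion LMS, cooperative excitation, products of random matrices, exponential stability, tracking error

## 1 Introduction

In distributed adaptive filtering, a group of sensors tracks a drifting parameter that no single sensor may be able to identify. The diffusion least mean-square (DLMS) algorithm [1] is a standard method for this task: each sensor averages the estimates of its neighbors and then corrects the average using its own measurement. Classical analyses take the regressors to be independent and stationary, which rules out most signals generated by feedback.

For a single filter, Guo [2] and Guo and Ljung [3] developed a theory free of these assumptions. Chen, Liu and Guo [4] extended it to DLMS. They proved exponential stability of the homogeneous error equation, a moment bound, and a tracking bound of order $(\sqrt\mu+\gamma/\sqrt\mu)\log(1/\mu)$, where $\mu$ is the step-size and $\gamma$ is the scale of the drift. Their proof uses six auxiliary lemmas and several further results from [2, 3].

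The later work known to us broadens the setting rather than shortening that proof. Xie and Guo [5, 6] allow excitation to accumulate over time windows, a generalization that we do not treat. Gan, Chen and Wang [7] study compressed communication, under uniformly positive excitation and martingale difference disturbances. Jin, Zheng and Guo [8] obtain a bound without a logarithm for a single filter with momentum.

Here we prove the results of [4] directly, by two devices.

1. The weight matrix is a convex combination of exact averaging and a contraction. We borrow this decomposition from the work of Rozenman and Vadhan [9] on expander graphs. It reduces the cooperation estimate to the convexity of the squared norm.
2. We subtract from the error the output of a time-invariant filter driven by the same disturbances. This is in the spirit of the perturbation expansion of Aguech, Moulines and Priouret [10] (see also [11]). Our comparison filter does not use the mean dynamics: it replaces the normalized regression matrices by the identity. The remainder carries a factor $\mu$, so the triangle inequality suffices to bound it.

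The probabilistic steps in our stability proof are adapted from the scalar lemmas of [2], but we apply them to the state vector itself and prove them in full. We use only standard inequalities, dominated convergence and the Perron–Frobenius theorem.

The exponential stability and tracking results exclude the case of a scalar parameter with exact averaging. The proof in [4] does not cover this case either, and both statements fail there.

Section 2 states the results and derives the moment bound. Sections 3 and 4 prove exponential stability and the tracking bound, and Section 5 compares the proofs. The excluded case is settled in Appendix A.

## 2 The main results

### 2.1 Problem formulation

We write $(\cdot)^\tau$ for the transpose, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean norm and its operator norm. We set $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. Symmetric matrices are ordered by positive semidefiniteness.

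There are $n$ sensors, linked by an undirected graph $\mathcal G$ with a loop at every vertex. The weight matrix $A=(a_{ij})$ is symmetric and stochastic, and $a_{ij}>0$ exactly on the edges. The parameter $\theta_k\in\mathbb R^m$ and the observations satisfy

$$\theta_{k+1}=\theta_{k}+\gamma\omega_{k+1},\qquad y_k^i=(\varphi_k^i)^\tau\theta_k+v_k^i,\qquad k\ge0,$$

where $\gamma\ge0$. With step-sizes $\mu_i\in(0,1)$, the algorithm is

$$\vartheta_k^i=\sum_{j=1}^n a_{ij}\hat\theta_k^j,\qquad \hat\theta_{k+1}^i=\vartheta_k^i+\mu_i\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\big(y_k^i-(\varphi_k^i)^\tau\vartheta_k^i\big).$$

Put $\mu=\min_i\mu_i$ and

$$F_k^i=\frac{\varphi_k^i(\varphi_k^i)^\tau}{1+\|\varphi_k^i\|^2},\qquad \bar F_k=\frac1n\sum_{i=1}^nF_k^i .$$

These matrices are positive semidefinite with trace less than 1. Stacking over $i=1,\dots,n$, define

$$\widetilde\Theta_k=\mathrm{col}\{\hat\theta_k^i-\theta_k\},\quad V_k=\mathrm{col}\{v_k^i\},\quad W_k=\mathrm{col}\{\omega_k,\dots,\omega_k\},\quad \boldsymbol A=A\otimes I_m,$$

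$$F_k=\mathrm{diag}\{F_k^i\},\quad L_k=\mathrm{diag}\Big\{\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\Big\},\quad \Lambda=\mathrm{diag}\{\mu_iI_m\}.$$

Since the rows of $A$ sum to 1, the error obeys

$$\widetilde\Theta_{k+1}=B_k\widetilde\Theta_k+\eta_k,\qquad B_k=(I-\Lambda F_k)\boldsymbol A,\qquad \eta_k=\Lambda L_kV_k-\gamma W_{k+1}.\tag{1}$$

Let $\Phi(k,i)=B_{k-1}\cdots B_i$, with $\Phi(i,i)=I$. Then $\|\Phi(k,i)\|\le1$ and

$$\widetilde\Theta_k=\Phi(k,0)\widetilde\Theta_0+\sum_{h=0}^{k-1}\Phi(k,k-h)\,\eta_{k-1-h}.\tag{2}$$

### 2.2 Definitions and assumptions

The three assumptions below are those of [4]. Let $\mathcal F_k=\sigma\{\varphi_j^i,\omega_j,v_{j-1}^i: j\le k,\ 1\le i\le n\}$ for $k\ge0$, and let $\mathcal F_{-1}$ be trivial.

**Assumption 1** (Connectivity). Any two vertices of $\mathcal G$ are joined by a path.

Let $P=\frac1n\mathbf 1\mathbf 1^\tau\otimes I_m$ be the orthogonal projection that replaces each block of a vector by the average of all its blocks. Put $\rho=\|\boldsymbol A-P\|$; this is the number called $\lambda_{\rm gap}$ in [4]. The Perron–Frobenius theorem gives $\rho<1$. Since $\boldsymbol AP=P\boldsymbol A=P$,

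$$\|\boldsymbol A^h-P\|\le\rho^h,\qquad h\ge0,\tag{3}$$

with the convention $0^0=1$.

**Assumption 2** (Cooperative excitation). Let $\lambda_k=(1-\rho)\,\lambda_{\min}\big(\mathbb E[\bar F_{k+1}\mid\mathcal F_k]\big)$. There are $M\ge1$ and $\lambda\in(0,1)$ such that $\mathbb E\prod_{j=i+1}^k(1-\lambda_j)\le M\lambda^{k-i}$ for all $k\ge i\ge0$.

The factors with indices $-1$ and $0$ lie in $[0,1]$. After replacing $M$ by $M/\lambda^2$, we may therefore use the assumption in the form

$$\mathbb E\prod_{j=i}^{k-1}(1-\lambda_{j-1})\le M\lambda^{k-i},\qquad k\ge i\ge0.\tag{4}$$

Taking traces shows that, almost surely,

$$0\le\lambda_k<1-\kappa,\qquad\text{where }\ \kappa=1-\frac{1-\rho}{m}.\tag{5}$$

We have $\kappa>0$ unless both $m=1$ and $\rho=0$. We call this the *exceptional case*: the parameter is scalar and every weight equals $1/n$.

**Assumption 3** (Weak dependence). For some $p\ge1$, $\|\widetilde\Theta_0\|_{L_{2p}}<\infty$, and there are constants $C_V,C_W$ such that, for all $i\ge0$ and $h\ge1$,

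$$\Big\|\sum_{j=i}^{i+h-1}L_jV_j\Big\|_{L_{2p}}\le C_V\sqrt h,\qquad \Big\|\sum_{j=i}^{i+h-1}W_{j+1}\Big\|_{L_{2p}}\le C_W\sqrt h .$$

In the notation of [4], both sequences belong to $\mathcal M_{2p}$, each counted from the first term that enters (1).

### 2.3 The main theorems

The next three statements are numbered as in [4].

**Lemma 1.** Let Assumptions 1 and 2 hold, and exclude the exceptional case. Then, for every $p\ge1$,

$$\|\Phi(k,i)\|_{L_p}\le K(1-\alpha_p\mu)^{k-i},\qquad k\ge i\ge0,$$

where $K=mn\sqrt M$ and $\alpha_p=1-\lambda^{\kappa/(2p)}\in(0,1)$.

**Remark 1.** The $L_2$ decay rate derived in [4] is $\lambda^{\rho\mu/8}$, so the argument there needs $\rho>0$. Lemma 1 covers all those cases, and also $\rho=0$ with $m\ge2$.

Lemma 1 is proved in Section 3. It gives the moment bound by truncation; estimate (6) below takes the place of [2, Lemma 4.1].

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $\xi_k=\|V_k\|+\|W_{k+1}\|$. Suppose that, for some $p\ge1$ and $\beta>1$,

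$$\|\widetilde\Theta_0\|_{L_p}<\infty,\qquad \sigma=\sup_k\|\xi_k\log^\beta(e+\xi_k)\|_{L_p}<\infty .$$

Then $\sup_k\|\widetilde\Theta_k\|_{L_p}<\infty$ and

$$\limsup_{k\to\infty}\|\widetilde\Theta_k\|_{L_p}\le c\,\sigma\log(e+\sigma^{-1}).$$

Here $c$ depends only on $m,n,\rho,M,\lambda,\mu,\gamma,p,\beta$, and the right side means 0 if $\sigma=0$.

*Proof.* The exceptional case is handled in Appendix A.2, so we may use Lemma 1. The first term of (2) is dominated by $\|\widetilde\Theta_0\|$ and tends to 0 in probability, hence in $L_p$. If $\sigma=0$, the other terms vanish. Otherwise put $\ell=\log(e+\sigma^{-1})\ge1$.

Fix $k$. Let $X_h\in[0,1]$ be any random variables with $\|X_h\|_{L_p}\le Re^{-2ah}$, where $R\ge1$ and $a>0$. For $\xi\ge0$ and $t>0$, considering $\xi\le t$ and $\xi>t$ separately gives

$$X_h\xi\le tX_h+\frac{\xi\log^\beta(e+\xi)}{\log^\beta(e+t)}.$$

Choose $t=\sigma e^{ah}$, so that $\log(e+t)\ge\max\{1,ah-\ell\}$. Comparing decreasing sums with integrals, we obtain

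$$\begin{aligned}\sum_{h=0}^{k-1}\|X_h\xi_{k-1-h}\|_{L_p}&\le\sigma\sum_{h\ge0}\Big(Re^{-ah}+\max\{1,ah-\ell\}^{-\beta}\Big)\\&\le\sigma\Big(R+1+\frac{R+\ell+\beta/(\beta-1)}{a}\Big)\le c_\beta R\Big(1+\frac1a\Big)\sigma\ell ,\end{aligned}\tag{6}$$

with $c_\beta$ depending only on $\beta$. By Lemma 1 we may take $X_h=\|\Phi(k,k-h)\|$, $R=K$ and $a=\alpha_p\mu/2$. Since $\|\eta_j\|\le(1+\gamma)\xi_j$, both conclusions follow from (2). ∎

The main performance bound is as follows.

**Theorem 2.** Let Assumptions 1–3 hold, exclude the exceptional case, and let $\Lambda=\mu I$ with $\mu\in(0,1)$. With $K$ and $\alpha=\alpha_{2p}$ from Lemma 1, for every $k\ge0$,

$$\|\widetilde\Theta_k\|_{L_p}\le K(1-\alpha\mu)^k\|\widetilde\Theta_0\|_{L_{2p}}+\Big(1+\frac K\alpha\Big)(\mu C_V+\gamma C_W)\Big(\frac1{\sqrt\mu}+\frac1{1-\rho}\Big).\tag{7}$$

In particular, with an implied constant independent of $k$, $\mu$ and $\gamma$,

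$$\|\widetilde\Theta_{k+1}\|_{L_p}=O\Big(\sqrt\mu+\frac\gamma{\sqrt\mu}+(1-\alpha\mu)^k\|\widetilde\Theta_0\|_{L_{2p}}\Big).\tag{8}$$

Theorem 2 of [4] assumes $\mu<1/e$ and multiplies the first two terms of (8) by $\log(1/\mu)>1$. It is therefore implied by (8).

**Remark 2.** The order in (8) cannot be improved. Take $m=1$, $\varphi_k^i=1$, $\widetilde\Theta_0=0$ and $v_k^i=v_k$, with all $v_k,\omega_k$ independent standard normal variables. On any connected network, every sensor then has the same centered Gaussian error, which satisfies $x_{k+1}=(1-\mu/2)x_k+\mu v_k/2-\gamma\omega_{k+1}$. Its variance tends to $(\mu^2+4\gamma^2)/(4\mu-\mu^2)$.

## 3 Proof of Lemma 1

We begin with a single step of the homogeneous equation.

**Lemma 2.** Under Assumption 1, every bounded $\mathcal F_{k-1}$-measurable vector $x$ satisfies

$$\mathbb E\big[\|B_kx\|^2\mid\mathcal F_{k-1}\big]\le(1-\mu\lambda_{k-1})\|x\|^2 .$$

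*Proof.* Write

$$\boldsymbol A=(1-\rho)P+\rho U,$$

where $U=P+(\boldsymbol A-P)/\rho$, or $U=P$ if $\rho=0$. The symmetric matrix $U$ is the identity on the range of $P$ and has norm at most 1 on the orthogonal complement. Hence $\|U\|\le1$.

Let $Px=\mathrm{col}\{u,\dots,u\}$. By convexity of the squared norm and the inequality $(I_m-\mu_iF_k^i)^2\le I_m-\mu F_k^i$,

$$\begin{aligned}\|B_kx\|^2&\le(1-\rho)\|(I-\Lambda F_k)Px\|^2+\rho\|(I-\Lambda F_k)Ux\|^2\\&\le(1-\rho)\,n\,u^\tau(I_m-\mu\bar F_k)u+\rho\|x\|^2 .\end{aligned}\tag{9}$$

The first term in the last line has conditional expectation at most $(1-\rho-\mu\lambda_{k-1})\,n\|u\|^2$. The coefficient is nonnegative and $n\|u\|^2=\|Px\|^2\le\|x\|^2$, which proves the lemma. ∎

*Proof of Lemma 1.* Fix $i$ and a deterministic unit vector $x$. For $k\ge i$, put $x_k=\Phi(k,i)x$ and $S_k=\sum_{j=i}^{k-1}\lambda_{j-1}$. Both $x_k$ and $S_{k+1}$ are $\mathcal F_{k-1}$-measurable. Lemma 2 and $1-t\le e^{-t}$ therefore give

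$$\mathbb E\big[e^{\mu S_{k+1}}\|x_{k+1}\|^2\big]\le\mathbb E\big[e^{\mu S_k}\|x_k\|^2\big]\le\dots\le1 .$$

For $0\le t\le1-\kappa$ we have $-\log(1-t)\le t/(1-t)\le t/\kappa$, so $e^{-t}\le(1-t)^\kappa$. By (5), this applies to each $t=\lambda_{j-1}$. The Cauchy–Schwarz inequality, Jensen's inequality and (4) now yield

$$(\mathbb E\|x_k\|)^2\le\mathbb E\,e^{-\mu S_k}\le\mathbb E\Big[\Big(\prod_{j=i}^{k-1}(1-\lambda_{j-1})\Big)^{\kappa\mu}\Big]\le(M\lambda^{k-i})^{\kappa\mu}.$$

The norm of $\Phi(k,i)$ is at most 1, and it is also at most the sum of the norms of its $mn$ columns. Hence

$$\mathbb E\|\Phi(k,i)\|^p\le\mathbb E\|\Phi(k,i)\|\le K\lambda^{\kappa\mu(k-i)/2}=K(1-\alpha_p)^{p\mu(k-i)}.$$

Take $p$th roots, and use $K\ge1$ and Bernoulli's inequality $(1-\alpha_p)^\mu\le1-\alpha_p\mu$. ∎

## 4 Proof of Theorem 2

Now $\Lambda=\mu I$. Replacing $F_k$ by $I$ in the coefficient $B_k$ of (1) gives the comparison filter

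$$z_{k+1}=(1-\mu)\boldsymbol Az_k+\eta_k,\qquad z_0=0.\tag{10}$$

**Lemma 3.** Let Assumptions 1 and 3 hold, and put $D=\mu C_V+\gamma C_W$. Then, for all $k\ge0$,

$$\|z_k\|_{L_{2p}}\le Z:=D\Big(\frac1{\sqrt\mu}+\frac1{1-\rho}\Big).$$

*Proof.* Set $\eta_j=0$ for $j<0$. Any sum of $l$ consecutive terms $\eta_j$ has $L_{2p}$-norm at most $D\sqrt l$. The geometric distribution $\pi_l=\mu(1-\mu)^{l-1}$, $l\ge1$, has mean $1/\mu$ and tails $\sum_{l>h}\pi_l=(1-\mu)^h$. Solving (10) and splitting $\boldsymbol A^h=P+(\boldsymbol A^h-P)$ gives

$$z_k=P\sum_{l\ge1}\pi_l\,(\eta_{k-1}+\dots+\eta_{k-l})+\sum_{h\ge0}(1-\mu)^h(\boldsymbol A^h-P)\,\eta_{k-1-h}.$$

By Jensen's inequality, the first term has $L_{2p}$-norm at most $D\sum_l\pi_l\sqrt l\le D/\sqrt\mu$. By (3), the second has norm at most $D/(1-\rho)$. ∎

*Proof of Theorem 2.* Subtracting (10) from (1), we find that $r_k=\widetilde\Theta_k-z_k$ satisfies

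$$r_{k+1}=B_kr_k+\mu(I-F_k)\boldsymbol Az_k,\qquad r_0=\widetilde\Theta_0 .$$

Since $\|(I-F_k)\boldsymbol A\|\le1$, the forcing term has $L_{2p}$-norm at most $\mu Z$. Solve this recursion as in (2). The Cauchy–Schwarz inequality and Lemma 1 with exponent $2p$ give

$$\begin{aligned}\|r_k\|_{L_p}&\le K(1-\alpha\mu)^k\|\widetilde\Theta_0\|_{L_{2p}}+\mu Z\sum_{h\ge0}K(1-\alpha\mu)^h\\&=K(1-\alpha\mu)^k\|\widetilde\Theta_0\|_{L_{2p}}+\frac K\alpha Z .\end{aligned}$$

Adding $\|z_k\|_{L_p}\le Z$ proves (7). Since $1\le\mu^{-1/2}$, (8) follows. ∎

## 5 Concluding remarks

Sections 3 and 4 contain the whole proof of the tracking bound. They dispense with three parts of the argument in [4].

- The eigenvector expansion and cross-term estimates of [4, Lemmas 2 and 3] become the single convexity step (9), with the same contraction factor.
- The auxiliary sequence of random contraction ratios in [4, Lemma 4], whose proof is omitted there, is not needed. Neither is the transfer of the excitation condition to that sequence.
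- Summation by parts against random matrix products, the Markov chain mixing estimate, and the expansion over blocks of length about $\log(1/\mu)$ in [4, Lemmas 6 and 7] are replaced by the comparison (10). Those blocks were the source of the logarithm.

Section 4 uses excitation only through the estimate in Lemma 1. Hence (7) remains valid under any other excitation condition that yields this estimate.

## Appendix A The exceptional case

Throughout this appendix, $m=1$ and $\rho=0$. Sections 3 and 4 do not depend on it.

### A.1 Failure of exponential stability and of the tracking bound

Let $\mathbb P(T=t)=3\cdot4^{-t}$ for integers $t\ge1$. For every sensor, put $\varphi_k^i=\sqrt{2^T-1}$ if $T$ divides $k$, and $\varphi_k^i=0$ otherwise. Then $T$ is $\mathcal F_0$-measurable. Thus $1-\lambda_j$ equals $2^{-T}$ if $T$ divides $j+1$, and equals 1 otherwise. Any $h$ consecutive integers contain at least $h/T-1$ multiples of $T$, so

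$$\mathbb E\prod_{j=i+1}^{i+h}(1-\lambda_j)\le\mathbb E\,2^{T-h}=3\cdot2^{-h}.$$

Take zero disturbances, $\gamma=0$ and $\widetilde\Theta_0=\mathbf 1$. Assumptions 1–3 all hold.

Let $\mu_i=1/N$ for an integer $N\ge3$, and let $k=t^2N$. On the event $T=t$, exactly $tN$ of the first $k$ steps reduce the error, so $\|\widetilde\Theta_k\|\ge(1-1/N)^{tN}\ge4^{-t}$. Therefore

$$\|\widetilde\Theta_{t^2N}\|_{L_p}\ge16^{-t},\qquad t\ge1 .$$

For fixed $N$, this rules out exponential decay in $k$. Suppose next that (8), or its weaker form in [4], held with constants independent of $\mu$. Letting $N\to\infty$ would give $16^{-t}\le Ce^{-\alpha t^2}$ for every $t$, which is false.

### A.2 Completion of the proof of Theorem 1

Here $\bar F_j\in[0,1)$ is a scalar, and $\mathbb E[1-\bar F_j\mid\mathcal F_{j-1}]=1-\lambda_{j-1}>0$. Hence $\prod_{j=i}^{k-1}\frac{1-\bar F_j}{1-\lambda_{j-1}}$ has mean 1. The Cauchy–Schwarz inequality and (4) give

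$$\mathbb E\prod_{j=i}^{k-1}(1-\bar F_j)^{1/2}\le(M\lambda^{k-i})^{1/2}.$$

Put $q=e^{-\mu/4}$. By (9), $\|B_j\|^2\le1-\mu\bar F_j$. So $\|\Phi(k,i)\|>q$ forces $\sum_{j=i}^{k-1}\bar F_j<1/2$, and hence $\prod_{j=i}^{k-1}(1-\bar F_j)>1/2$. By Markov's inequality,

$$\mathbb P\big(\|\Phi(k,i)\|>q\big)\le(2M\lambda^{k-i})^{1/2}.$$

For integers $s\ge1$, let $X_{h,s}$ be the indicator of the event $\|\Phi(k,k-h)\|>q^s$. Cut this matrix product into $s$ consecutive blocks, each of length at least $\lfloor h/s\rfloor$. If $X_{h,s}=1$, some block has norm greater than $q$. Thus

$$\mathbb EX_{h,s}\le s\,(2M/\lambda)^{1/2}\lambda^{h/(2s)}.$$

Taking $h=k$ shows that $\Phi(k,0)\to0$ in probability, so the first term of (2) tends to 0 in $L_p$ as before. Moreover, (6) applies to $X_{h,s}$ with $R=s(2M/\lambda)^{1/2}$ and $a=\log(1/\lambda)/(4ps)$. Since $\|\Phi(k,k-h)\|\le\sum_{s\ge1}q^{s-1}X_{h,s}$, the sum in (2) has $L_p$-norm at most

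$$c'(1+\gamma)\,\sigma\log(e+\sigma^{-1})\sum_{s\ge1}s^2q^{s-1},$$

where $c'$ depends only on $M,\lambda,p,\beta$. The series converges, which completes the proof. ∎
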